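# The Optimal Load Variance and Age of Information of Client Selection under a Hard Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server can hear from only $m$ clients per round, and it should hear from each of them at regular intervals. The smallest variance of these intervals is known for identical clients. This paper determines its worst-case order for arbitrary participation rates when exactly $m$ clients are selected in every round. If no client needs more than a share $\delta$ of the selections, the optimal normalized load variance is $\Theta(\delta^{3/2}+m^2\delta^2)$ in the worst case. The same expression is the worst-case relative gap between the optimal weighted Age of Information (AoI) and the classical square-root lower bound. For one client per round, we also show that average-age targets $\Delta_i\ge a$ can all be met whenever $\sum_i 1/(2\Delta_i)\le 1-Ca^{-3/2}$, and that this margin has the optimal order. The schedules come from a discrepancy argument that makes the load fluctuations of clients with unrelated periods cancel.

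## I. Introduction

In federated learning [2], many clients train a common model without sharing their data. Bandwidth limits the number of uploads in a round, so the server needs a client selection policy. Long absences make a client's contribution stale, while selections in quick succession overload the client.

Javani and Wang [1] measure balance by the *load metric* $X$, the number of rounds between consecutive selections of a client, and propose to minimize $\operatorname{Var}[X]$. For $n$ identical clients, their age-based Markov policy attains the minimum $c(1-c)$, where $c$ is the fractional part of $n/m$.

Under that policy the number of participants in a round is binomial, although the convergence analysis of [1] assumes exactly $m$. For identical clients this is easily repaired by round robin. However, clients often need different rates, for example in proportion to their data sizes. Their preferred rounds then collide, and a hard budget forces them away from their periods. We ask how much load variance is unavoidable.

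The answer has two consequences.

- **The cost of a hard budget.** For $n$ clients with comparable rates, the unconstrained optimum $c(1-c)$ is attainable on average, up to $o(1)$, when $m\gg n^{1/4}$. When $m\ll n^{1/4}$, some rates force an average variance of order $\sqrt n/m^2$.
- **The accuracy of the square-root rule.** The standard lower bound on weighted AoI pretends that all clients can be served periodically at once [3]–[6]. Its relative error is exactly an optimal normalized load variance, so we obtain the sharp order of that error.

We make three contributions. First, we construct schedules for arbitrary rates that improve the elementary order $\delta$ to $\delta^{3/2}$. Second, we prove a matching lower bound for all schedules, with no logarithmic gap. Third, we deduce sharp results for weighted AoI and for the region of achievable average ages.

## II. Related Work

The square-root rule goes back to Ammar and Wong [3]. The associated lower bound is the usual benchmark in periodic maintenance [4], [5] and in AoI scheduling [6]. For one channel, the golden-ratio schedule in [5] gives a $9/8$-approximation. The authors of [7] give an approximation scheme, which approaches the optimum but does not determine its distance from the lower bound. In [8], Whittle's index policy is shown to be asymptotically optimal when the numbers of users and channels grow in proportion.

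Minimizing the variance of service intervals is also studied as the response time variability problem [9]. Sequences in which the longest and shortest intervals of each symbol have a bounded ratio are constructed in [10].

Pinwheel scheduling constrains the longest interval of each client. Kawamura [11] proved that density $5/6$ suffices. For the longest weighted interval, [12] obtains the approximation ratio $1+O(\sqrt\delta)$, which Fetik [13] recently improved to $1+O(\delta\log^3(2/\delta))$. Fetik also shows that a density margin of $O(1/a)$ is insufficient for deadlines of at least $a$. Theorem 4 shows that average ages need a polynomially smaller margin.

For the normalized variance with $m=1$, we know of no earlier upper bound better than order $\delta$, which random offsets already give (Lemma 1). We know of no earlier lower bound beyond the order $\delta^2$ forced by integrality.

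Our proofs borrow several ideas. Lemma 2 is a walk in the null space of a few constraints, as in the discrepancy methods of [14], [15], and its deterministic choice of direction follows [16]. Trading Gaussian variance for a change of mean is in the spirit of stochastic localization [17]. The lower bound uses the mean value inequality of [18].

## III. System Model

### A. Problem Setting

**Client selection.** There are $n$ clients with *shares* $q_i>0$, where $\sum_i q_i=1$. The target rate of client $i$ is $r_i=mq_i$. A *schedule* is a sequence $S_1,S_2,\dots$ of sets of exactly $m$ clients. It is *exact* if each client $i$ is selected in a limiting fraction $r_i$ of the rounds.

**Load balancing.** The selections of client $i$ in rounds $1,\dots,T$ cut $[0,T+1]$ into intervals. Let $\mathcal X_i(T)$ be the list of their lengths. The *normalized load variance* is

$$
V=\limsup_{T\to\infty}V_T,\qquad V_T=\frac1{mT}\sum_{i=1}^n\ \sum_{X\in\mathcal X_i(T)}(r_iX-1)^2 .
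$$

For an exact schedule whose empirical variances converge,

$$
V=\sum_i q_i\,\frac{\operatorname{Var}[X_i]}{\mathbb E[X_i]^2}.
$$

Let $c_i=\{1/r_i\}$, where braces denote the fractional part. Every integer $X$ satisfies

$$
(X-1/r_i)^2\ \ge\ c_i(1-c_i)+(1-2c_i)(X-1/r_i). \tag{1}
$$

Hence every exact schedule has

$$
V\ge V_0:=\sum_i q_i r_i^2\,c_i(1-c_i).
$$

This is the value obtained if each client runs the optimal policy of [1] at its own rate and ignores the budget.

**Relation to Age of Information.** Let $A_i(t)$ be the number of rounds since client $i$ was last selected, with $A_i(0)=0$. Its *average age* is the upper limit of the time averages of $A_i(t)+\frac12$. The offset $\frac12$ gives the continuous-time convention, because

$$
\sum_{t=0}^T\Big(A_i(t)+\tfrac12\Big)=\frac12\sum_{X\in\mathcal X_i(T)}X^2. \tag{2}
$$

For weights $w_i>0$, let $\mathrm{OPT}(w)$ be the infimum over schedules of the upper limit of the time averages of $\sum_i w_i(A_i(t)+\frac12)$. The square-root rule and its lower bound are

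$$
q_i=\frac{\sqrt{w_i}}{\sum_j\sqrt{w_j}},\qquad \mathrm{LB}(w)=\frac1{2m}\Big(\sum_i\sqrt{w_i}\Big)^2. \tag{3}
$$

### B. Client Selection Policy

Each client has an increasing timer $\theta_i(t)$ and issues a request whenever the timer reaches an integer. Requests receive consecutive *slots* in order of arrival, and $m$ consecutive slots form a round. We use two versions.

1. **Independent Timers.** Timer $i$ runs at the constant speed $q_i$ from a random offset. The load fluctuations of different clients add in variance.
2. **Steered Timers.** The speeds are perturbed slightly, according to a precomputed plan, so that most of the fluctuations cancel. Very rare clients share one timer. A final exchange step removes repeated selections within a round.

## IV. Load Variance Analyses

### Assumptions and Definitions

| Symbol | Description |
|---|---|
| $n$, $m$ | Numbers of clients and of selections per round |
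| $q_i$, $r_i$ | Share and target rate of client $i$ |
| $\delta$ | Upper bound on the shares |
| $V$, $V_0$ | Normalized load variance and its integrality bound |
| $C,c,\delta_0$ | Positive absolute constants |

**Assumption 1.** All shares satisfy $q_i\le\delta$, and $m\delta\le 1/4$.

**Theorem 1.** *Under Assumption 1, there is an exact schedule with*

$$
V\le V_0+C\big(\delta^{3/2}+m\delta^{7/4}\big).
$$

*In particular, $V=O(\delta^{3/2}+m^2\delta^2)$.*

**Theorem 2.** *For every $m$ and every $\delta\le\min\{\delta_0,1/(4m)\}$, there are $\Theta(1/\delta)$ shares, all at most $\delta$ and within a factor of two of each other, such that every schedule, exact or not, satisfies*

$$
\liminf_{T\to\infty}V_T\ge c\big(\delta^{3/2}+m^2\delta^2\big).
$$

**Remark 1.** Suppose the shares are within a factor of two and $n\ge 8m$. Then $\delta\asymp1/n$ and $r_i\asymp m/n$. By Theorem 1, the average load variance can be brought within

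$$
O\big(\sqrt n/m^2+n^{1/4}/m\big)
$$

of the average of $c_i(1-c_i)$. By Theorem 2, its worst-case optimal order is $1+\sqrt n/m^2$. This is the transition at $m\asymp n^{1/4}$.

**Remark 2.** The exponent comes from a trade-off. For $m=1$ and comparable shares, Lemma 3 reduces the mean-square load fluctuation to $B$ at a cost of order $\delta/B$ in $V$. Absorbing the remaining fluctuation costs order $\delta^2B$. The two costs balance at $B=\delta^{-1/2}$.

**Theorem 3.** *Let $\delta\le\min\{\delta_0,1/(4m)\}$. Over all $n$ and all weights whose shares (3) are at most $\delta$,*

$$
\sup_w\ \frac{\mathrm{OPT}(w)}{\mathrm{LB}(w)}=1+\Theta\big(\delta^{3/2}+m^2\delta^2\big).
$$

The last result controls every client separately. For $m=1$, the Cauchy–Schwarz inequality shows that average-age targets $\Delta_i$ can be met only if $\sum_i1/(2\Delta_i)\le1$.

**Theorem 4.** *Let $m=1$ and $\Delta_i\ge a\ge1$ for all $i$. If*

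$$
\sum_i\frac1{2\Delta_i}\le 1-Ca^{-3/2},
$$

*then some periodic schedule gives every client $i$ average age at most $\Delta_i$. For every sufficiently large $a$, there are targets $\Delta_i\ge a$ with $\sum_i1/(2\Delta_i)\le1-ca^{-3/2}$ that no schedule meets.*

**Remark 3.** For $n$ comparable clients and $m=1$, the ages have order $n$. Theorem 4 puts every client within $O(n^{-1/2})$ rounds of the average age it would have under perfectly periodic service.

## V. Conclusions

We determined the worst-case order of the optimal load variance for heterogeneous clients under a hard budget. The same law gives the accuracy of the square-root bound and the density margin for average-age constraints. The schedules are planned centrally, and the constants are not optimized. Whether a simple index policy attains the exponent $3/2$ is left open.

## Appendix

We write $x\lesssim y$ for $x\le Cy$ with an absolute constant $C$. The symbol $O_*(1)$ denotes a bound that may depend on the instance but not on $T$. Put

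$$
\operatorname{saw}(\theta)=\tfrac12-\{\theta\},\qquad \|f\|_{\rm av}=\limsup_{T\to\infty}\Big(\frac1T\int_0^Tf^2\Big)^{1/2}.
$$

The latter is a seminorm. Expanding the square in $V_T$ gives

$$
Q:=\sum_i\sum_{X\in\mathcal X_i(T)}(r_iX)^2=mT(1+V_T)+O_*(1). \tag{4}
$$

A schedule with $m=1$ is called *regular* if each client $i$ has $q_iT+O_*(1)$ selections in the first $T$ slots. Its intervals are then bounded.

**Lemma 1.** *For $m=1$ and any shares, there is a regular schedule with $V\le\max_iq_i$.*

*Proof.* Use the timers $q_it+U_i$, where the $U_i$ are independent and uniform on $[0,1)$. The resulting schedule is regular, and almost surely there are no ties.

Condition on $U_i$ and fix two consecutive requests of client $i$. The numbers of requests that the clients $j\ne i$ make between them are independent. Each is a random rounding of $q_j/q_i$, so it has mean $q_j/q_i$ and variance at most $q_j/q_i$. The interval $X$ therefore has mean $1/q_i$, and $\mathbb E(q_iX-1)^2\le q_i$.

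The intervals between selections of client $i$ form a bounded stationary sequence. By the ergodic theorem, $V_T$ converges almost surely, and $\mathbb EV\le\sum_iq_i^2\le\max_i q_i$. ∎

**Lemma 2.** *Let $W$ be a $D$-dimensional subspace of a real Hilbert space $\mathcal H$, and let $\alpha>0$. Let $F_1,\dots,F_N:\mathbb R\times[0,1]\to\mathcal H$ be smooth maps with*

$$
\partial_uF_i=\tfrac12\partial_z^2F_i,\qquad \operatorname{dist}\big(\partial_zF_i(z,u),W\big)^2\le\alpha\quad\text{for } |z|\le\sqrt N .
$$

*Then there are $z\in\mathbb R^N$ and $u\in[0,1]^N$ such that $\sum_i z_i^2\le N$, fewer than $2D+4$ of the $u_i$ are nonzero, and*

$$
\Big\|\sum_i\big(F_i(z_i,u_i)-F_i(0,1)\big)\Big\|^2\le3N\alpha. \tag{5}
$$

*Proof.* Fix a small $\tau>0$, and start from $z=0$ and $u=(1,\dots,1)$. Let $e$ be the current value of the sum in (5). Call an index $i$ *live* if $u_i\ge\tau^2$.

Suppose that $L\ge2D+4$ indices are live. Put $g_i=\partial_zF_i(z_i,u_i)$. Let $Y$ consist of the vectors $y$ supported on the live indices such that $y\perp z$ and $\sum_iy_ig_i$ is orthogonal to both $W$ and $e$. Then $\dim Y\ge L-D-2\ge L/2$.

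On $Y$ we have $\sum_iy_ig_i=\sum_iy_ig_i^\perp$, where $g_i^\perp$ is the component orthogonal to $W$. The quadratic form $\|\sum_iy_ig_i^\perp\|^2$ on the live coordinates is nonnegative and has trace at most $L\alpha$. Hence some unit vector $y\in Y$ satisfies $\|\sum_iy_ig_i\|^2\le2\alpha$. Update

$$
z_i\leftarrow z_i+\tau y_i,\qquad u_i\leftarrow u_i-\tau^2y_i^2 .
$$

This preserves $u\ge0$ and $\sum_i(z_i^2+u_i)=N$. There are at most $N/\tau^2$ such steps.

The second-order terms in Taylor's formula cancel by the heat equation. Thus $e$ changes by $\tau\sum_iy_ig_i+O(\tau^3)$, with a constant independent of $\tau$ and of the step. By orthogonality, $\|e\|^2$ grows by at most $2\alpha\tau^2+O(\tau^3)$.

When the process stops, $\|e\|^2\le2N\alpha+O(\tau)$. Setting the non-live $u_i$ to zero changes $e$ by $O(\tau^2)$. A sufficiently small $\tau$ gives (5). ∎

The next lemma is the main step. Neither of its bounds grows with the number of timers.

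**Lemma 3.** *Let $B$ exceed a suitable absolute constant, let $n\le B^6$, and let $\omega_1,\dots,\omega_n\in[1,2]$. There are bounded $C^1$ functions $s_i:\mathbb R\to\mathbb R$ with $|s_i'|\le\frac12$ such that*

$$
\sup_t\sum_is_i'(t)^2\lesssim\frac1B,\qquad \Big\|\sum_i\operatorname{saw}\big(\omega_it+s_i(t)\big)\Big\|_{\rm av}^2\lesssim B .
$$

*Proof.* We blur each timer by a wide Gaussian, which makes the sum negligible. We then remove the blur gradually, using Lemma 2 to keep the sum almost unchanged. Timers that Lemma 2 leaves unfinished are treated again on shorter time blocks.

**Step 1: The blurred sawtooth.** For $v>0$, let

$$
G(\theta,v)=\sum_{h\ge1}\frac{\sin 2\pi h\theta}{\pi h}\,e^{-2\pi^2h^2v}.
$$

This is the convolution of $\operatorname{saw}$ with a Gaussian of variance $v$. Thus $|G|\le\frac12$ and $\partial_vG=\frac12\partial_\theta^2G$. Moreover, $1+\partial_\theta G$ is the periodized Gaussian density.

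For $\lambda>0$, put $\ell=\min\{1,\lambda\}$. There is a $1$-periodic function $E_\lambda$ such that, for $1\le j\le5$ and $\lambda^2\le v\le4\lambda^2$,

$$
|\partial_\theta^jG(\theta,v)|\lesssim\frac{E_\lambda(\theta)}{\lambda\ell^{\,j-1}},\qquad \int_0^1E_\lambda^2\lesssim\gamma_\lambda:=\begin{cases}\lambda,&\lambda\le1,\\ e^{-\lambda^2},&\lambda>1.\end{cases} \tag{6}
$$

For $\lambda\le1$, differentiate the Gaussian density and take $E_\lambda(\theta)=\lambda+\sum_{k\in\mathbb Z}e^{-(\theta-k)^2/(16\lambda^2)}$. For $\lambda>1$, use the Fourier series and take $E_\lambda=e^{-\lambda^2}$.

**Step 2: The construction.** We maintain functions $s_i(t)$ and $v_i(t)$, together with the *forecast*

$$
\Phi(t)=\sum_iG\big(\omega_it+s_i(t),\,v_i(t)\big).
$$

The *levels* $\lambda$ are the powers of two in $[B^{-12},B]$, taken in decreasing order. Initially $s_i\equiv0$ and $v_i\equiv4\lambda_{\max}^2\ge B^2$, so $|\Phi|\le1$. Level $\lambda$ lowers every $v_i$ from the constant $4\lambda^2$ to the constant $\lambda^2$.

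Fix a level and define

$$
K_0=\begin{cases}B\lambda^{1/12},&\lambda\le1,\\ B\lambda^3,&\lambda>1,\end{cases}\qquad K_k=4^kK_0,\qquad M_k=\frac{2^kK_k}{\ell}.
$$

Then $K_k\ge\max\{1,\lambda^3\}$. With $\varepsilon_\lambda=\min\{\lambda,1/\lambda\}^{1/12}$, substitution gives

$$
\frac{M_k\lambda^2}{K_k^2}\le\frac{2^{-k}\varepsilon_\lambda}{B},\qquad 16^{-k}M_k\gamma_\lambda\lesssim2^{-k}\varepsilon_\lambda B,\qquad \sum_{\lambda}\sum_{k\ge0}\big(2^{-k}\varepsilon_\lambda\big)^{1/2}\lesssim1. \tag{7}
$$

The level consists of *stages* $k=k^*,\dots,1,0$, where $k^*\ge1$ satisfies $M_{k^*}\ge n$. Between stages, $v_i=\lambda^2+3\lambda^2\rho_i^2$ for a function $0\le\rho_i\le1$. At the start of the level, $\rho_i\equiv1$.

Fix once and for all a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{b\in\mathbb Z}\psi(t-b)^2=1$. In stage $k$, write $K=K_k$ and $\psi_b(t)=\psi(t/K-b)$. Process the blocks $I_b=[(b-1)K,(b+1)K]$, first for even $b$ and then for odd $b$. Blocks of equal parity have disjoint interiors and do not interact.

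For block $b$, put $a_i=\sqrt3\,\lambda\rho_i\psi_b$, using $\rho_i$ from the start of the stage. The *participants* are the indices with $a_i\not\equiv0$. For each participant, use the current $s_i$ and $v_i$ to define an element of $L^2(I_b)$ by

$$
F_i(z,u)(t)=G\big(\omega_it+s_i(t)+za_i(t),\ v_i(t)-(1-u)a_i(t)^2\big). \tag{8}
$$

The second argument lies in $[\lambda^2,4\lambda^2]$, and $\partial_uF_i=\frac12\partial_z^2F_i$.

For $k\ge1$, let $W$ consist of the functions that are affine on each of $\lceil2M_k\rceil$ equal subintervals of $I_b$. For $k=0$, let $W=\{0\}$. Apply Lemma 2, with $\alpha$ as bounded in Step 4, to obtain numbers $z_{ib}$ and $u_{ib}$. If $k=0$, also reset the at most three nonzero $u_{ib}$ to zero. Give non-participants $z_{ib}=u_{ib}=0$. Then update

$$
s_i\leftarrow s_i+z_{ib}a_i,\qquad v_i\leftarrow v_i-(1-u_{ib})a_i^2 .
$$

The whole stage replaces $\rho_i$ by $\rho_i\chi_i$, where

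$$
\chi_i=\Big(\sum_bu_{ib}\psi_b^2\Big)^{1/2}.
$$

After stage $0$ we have $\rho_i\equiv0$, as required.

Every block of stage $k$ has $N\lesssim M_k$ participants. For $k=k^*$ this holds by the choice of $k^*$. Otherwise the block meets at most three blocks of stage $k+1$. A participant must have $u_{ib}>0$ in one of them, and each has $O(M_{k+1})=O(M_k)$ such indices.

**Step 3: Derivative bounds.** Second derivatives below are understood almost everywhere, for functions with Lipschitz first derivative. We first show that

$$
|\chi_i'|\lesssim K^{-1},\qquad|\chi_i''|\lesssim K^{-2}.
$$

Let $f=(\sqrt{u_{ib}}\,\psi_b)_b$, which has at most two nonzero coordinates at each point. For $\eta>0$, the function $\chi=(\eta^2+|f|^2)^{1/2}$ satisfies

$$
|\chi'|\le|f'|,\qquad|\chi''|\le|f''|+|f'|^2/\chi .
$$

Since $\psi\ge0$, Taylor's formula gives $\psi'^2\le2\psi\sup|\psi''|$. Hence $|f'|^2\lesssim|f|/K^2$. Letting $\eta\to0$ proves the claim.

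The function $\rho_i$ is a product of such factors, with values in $[0,1]$ and at geometrically increasing scales. It therefore obeys the same bounds. Writing $v(t)$ for the second argument in (8), we obtain

$$
|a_i^{(j)}|\lesssim\lambda K^{-j},\qquad|v^{(j)}|\lesssim\lambda^2K^{-j}\qquad(j=0,1,2). \tag{9}
$$

Now $\sum_iz_{ib}^2\le N\lesssim M_k$ and $K\ge1$. By (7) and (9), for $j=1,2$,

$$
\sum_i\big(z_{ib}\,a_i^{(j)}(t)\big)^2\lesssim2^{-k}\varepsilon_\lambda/B .
$$

Each time $t$ is affected by at most two blocks per stage. The triangle inequality and (7) show that, throughout the construction,

$$
\sum_is_i'(t)^2+\sum_is_i''(t)^2\lesssim1/B .
$$

This proves the first assertion, and $|s_i'|\le\frac12$ for large $B$. The $s_i$ are bounded because there are finitely many stages.

The same estimates apply to the first argument $\theta(t)$ in (8) for any $|z|\le\sqrt N$. For large $B$ they give

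$$
\tfrac12\le\theta'\le3,\qquad|\theta''|\le1. \tag{10}
$$

Nothing in this step depends on the value of $\alpha$.

**Step 4: The change in the forecast.** Let $g=\partial_zF_i=a_i\,\partial_\theta G(\theta(t),v(t))$. Since $K\ge\max\{1,\lambda^3\}$, (9) gives $|a_i^{(j)}|\lesssim\lambda$, $|v'|\lesssim\ell$ and $|v''|\lesssim1$. The chain rule, the heat equation, (6) and (10) now give

$$
|g(t)|\lesssim E_\lambda(\theta(t)),\qquad|g''(t)|\lesssim\ell^{-2}E_\lambda(\theta(t)).
$$

Also, $\int_{I_b}E_\lambda(\theta(t))^2dt\lesssim K\gamma_\lambda$ by (10) and $K\ge1$.

For $k\ge1$, the subintervals defining $W$ have length at most $2^{-k}\ell$. Linear interpolation gives

$$
\operatorname{dist}(g,W)^2\lesssim(2^{-k}\ell)^4\,\|g''\|_{L^2(I_b)}^2\lesssim16^{-k}K\gamma_\lambda .
$$

For $k=0$, the same final bound follows from the estimate on $|g|$. We may therefore take $\alpha\lesssim16^{-k}K\gamma_\lambda$.

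By (5) and (7), one application of Lemma 2 changes $\Phi$ by a function supported in $I_b$ with squared $L^2$ norm $O(K2^{-k}\varepsilon_\lambda B)$. The applications in one stage therefore change $\Phi$ by $O((2^{-k}\varepsilon_\lambda B)^{1/2})$ in $\|\cdot\|_{\rm av}$. By (7), these changes sum to $O(\sqrt B)$.

The resets in stage $0$ change $\Phi$ by at most $6$ pointwise per level, and there are $O(\log B)$ levels. Hence the final forecast satisfies $\|\Phi\|_{\rm av}\lesssim\sqrt B$.

Finally, Parseval's identity gives $\int_0^1(\operatorname{saw}-G(\cdot,\lambda_{\min}^2))^2\lesssim\lambda_{\min}$. By (10), replacing all $n$ blurred sawtooth functions by true ones costs $O(n\sqrt{\lambda_{\min}})=O(1)$ in $\|\cdot\|_{\rm av}$. ∎

**Lemma 4.** *For $m=1$ and shares at most $\delta\le1$, there is a regular schedule with $V\lesssim\delta^{3/2}$.*

*Proof.* By Lemma 1, we may assume that $\delta$ is small.

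Call a client *rare* if $q_i\le\delta^{3/2}$. The rare clients, if any, share one timer $\theta_0(t)=q_0t$, where $q_0$ is their total share. Its requests are distributed among them by Lemma 1, applied to the shares $q_i/q_0$.

Put each other client in the class $p\ge0$ for which $\kappa_p<q_i\le2\kappa_p$, where $\kappa_p=2^{-p-1}\delta$. A nonempty class has $2^p\le\delta^{-1/2}$. Set

$$
B_p=2^{-p/2}\delta^{-1/2}\ge\delta^{-1/4}.
$$

The class has at most $\delta^{-3/2}\le B_p^6$ members. Apply Lemma 3 with $B=B_p$ and $\omega_i=q_i/\kappa_p$, and use the timers $\theta_i(t)=q_it+s_i(\kappa_pt)$.

Write $\theta_i'=q_i(1+\xi_i)$, so that $|\xi_i|\le\frac12$. Let $\Theta=\sum_i\theta_i$ and $Z=\sum_i\operatorname{saw}(\theta_i)$, where the sums run over all timers. Lemma 3 gives

$$
\sum_iq_i\xi_i(t)^2\lesssim\sum_p\frac{\kappa_p}{B_p}\lesssim\delta^{3/2},\qquad\|Z\|_{\rm av}\lesssim1+\sum_p\sqrt{B_p}\lesssim\delta^{-1/4}. \tag{11}
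$$

In particular, $|\Theta'-1|\lesssim\delta^{3/4}$ by Cauchy–Schwarz.

Serve the requests at times $t>0$ in order, breaking ties arbitrarily. The schedule is regular because the $s_i$ are bounded. Let $t_\nu$ be the time of the request served in slot $\nu$, so that $t_\nu=\nu+O_*(1)$.

The function $Z$ has slope $-\Theta'$ between requests and jumps by one at each request. Let $Z_\nu$ be its value just after the $\nu$-th jump, counting simultaneous jumps one at a time. Then $Z_\nu-\nu+\Theta(t_\nu)$ is independent of $\nu$.

Since $Z$ is bounded, following the changes of $Z^3/3$ gives

$$
\sum_{t_\nu\le T}\Big(Z_\nu^2-Z_\nu+\tfrac13\Big)=\int_0^TZ^2\,\Theta'\,dt+O_*(1).
$$

We have $x^2-x+\frac13\ge x^2/4$ for all real $x$. By (11), for large $T$,

$$
\sum_{t_\nu\le T}Z_\nu^2\lesssim\delta^{-1/2}T. \tag{12}
$$

Let $\nu<\nu'$ be consecutive slots of client $i$, and put $d=q_i(t_{\nu'}-t_\nu)-1$. From $\nu'-\nu=\Theta(t_{\nu'})-\Theta(t_\nu)+Z_{\nu'}-Z_\nu$, we obtain

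$$
\big(q_i(\nu'-\nu)-1\big)^2\lesssim d^2+\delta^{3/2}+\delta^2\big(Z_\nu^2+Z_{\nu'}^2\big). \tag{13}
$$

If client $i$ is not rare, then $d=-\int_{t_\nu}^{t_{\nu'}}q_i\xi_i$ and $q_i(t_{\nu'}-t_\nu)\le2$. Hence $d^2\le2\int_{t_\nu}^{t_{\nu'}}q_i\xi_i^2$. By (11), these terms total $O(\delta^{3/2}T)$ up to time $T$.

For the rare clients, Lemma 1 bounds the total of $d^2$ by $(q_0T)(\delta^{3/2}/q_0)+o(T)$. Summing (13) and using (12) completes the proof. ∎

**Lemma 5.** *For $m=1$ and every large $n$, there are $n$ shares within a factor of two of each other such that every schedule has $\liminf V_T\gtrsim n^{-3/2}$.*

*Proof.* Let $N=\lfloor\sqrt n\rfloor$. The *special* clients $j=1,\dots,N$ have frequencies $\omega_j=1+j/(4N)$. The remaining, *ordinary*, clients have frequency $2$. Let $\Omega=\sum_i\omega_i\asymp N^2$ and $q_i=\omega_i/\Omega$.

Place slot $\nu$ at time $\nu/\Omega$. An interval of client $i$ then has length $1/\omega_i+d$, where $|d|\le|q_iX-1|$. We call $d$ its *deviation*.

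We will choose absolute constants $\Lambda\ge1$ and $\eta\le1/16$. Put $H=\Lambda N$. Suppose that $V_T\le c_1N^{-3}$ for arbitrarily large $T$, where $c_1$ is a sufficiently small multiple of $\eta/\Lambda$.

**A window with small deviations.** Divide the time range into windows of length $4H$, ignoring a remainder. An interval of deviation $d$ meets $O(1+|d|)$ windows, and $(1+|d|)\min\{1,d^2\}\le2d^2$. So, on average over windows, the sum of $\min\{1,d^2\}$ over the intervals meeting the window is $O(H\Omega V_T)$. For some window this sum is at most $\eta$.

Translate that window to $[-2H,2H]$. Every interval meeting it has $|d|\le\frac14$, and hence length in $[\frac14,\frac54]$. Let $\eta_i$ be the sum of $d^2$ over these intervals of client $i$, so that $\sum_i\eta_i\le\eta$. Write $t_{i,0}<t_{i,1}<\cdots$ for the selections of client $i$ in the window.

**A sampling inequality.** Put $e(x)=e^{2\pi\mathrm ix}$ and $R(t)=\sum_{j\le N}\beta_je(\omega_jt)$. For frequencies separated by $1/(4N)$, the Montgomery–Vaughan inequality [18] gives

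$$
\int_J|R|^2\le\big(|J|+O(N)\big)\sum_j|\beta_j|^2
$$

on every interval $J$. Apply it to $R$, $R'$ and $R''$, and use $\sup_J|f|^2\lesssim\int_J(|f|^2+|f'|^2)$ on intervals of length four. For each client $i$, this yields

$$
\sum_k\ \sup_{|t-t_{i,k}|\le2}\big(|R(t)|^2+|R'(t)|^2\big)\lesssim H\sum_j|\beta_j|^2. \tag{14}
$$

**The test function.** Define

$$
P(t)=\sum_{j\le N}e\big(\omega_j(t-t_{j,0})\big),\qquad\phi(t)=\max\{0,1-|t|/H\},
$$

and let $F=\phi P$ and $f(t)=F(t)-F(t+\frac12)$. Since $\int f=0$ and the slots are equally spaced,

$$
\Big|\sum_{\text{slots }t}f(t)\Big|\le\int|f'|\lesssim H\sqrt N=\Lambda N^{3/2}. \tag{15}
$$

We now evaluate the same sum client by client. No boundary terms arise, because $\phi$ vanishes outside $[-H,H]$.

For an ordinary client $i$,

$$
\sum_kf(t_{i,k})=\sum_k\Big(F(t_{i,k+1})-F\big(t_{i,k}+\tfrac12\big)\Big).
$$

By (14) and Cauchy–Schwarz, this is $O(\sqrt{\eta_iHN})$. The ordinary clients together contribute $O(\sqrt{n\eta HN})=O(N^2\sqrt{\Lambda\eta})$.

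For a special client $i$, split $P$ into its $i$-th term and the rest, $P_i$. Then $P_i(t)=R_i(t)-R_i(t+1/\omega_i)$, where

$$
R_i(t)=\sum_{j\le N,\ j\ne i}\frac{e(\omega_j(t-t_{j,0}))}{1-e(\omega_j/\omega_i)} .
$$

The coefficients are $O(N/|i-j|)$, so their squared moduli sum to $O(N^2)$. For $\sigma\in\{0,\frac12\}$, put $x_k=t_{i,k}+\sigma$. Summation by parts gives

$$
\begin{aligned}
\sum_k\phi(x_k)P_i(x_k)={}&\sum_k\phi(x_k)\big(R_i(x_{k+1})-R_i(x_k+1/\omega_i)\big)\\
&+\sum_k\big(\phi(x_k)-\phi(x_{k-1})\big)R_i(x_k).
\end{aligned}
$$

By (14), this is $O(N\sqrt{H\eta_i}+N)$. Over all special clients, these terms contribute $O(N^2\sqrt{\Lambda\eta}+N^2)$.

It remains to treat the $i$-th term. Client $i$ has $O(H)$ intervals in the window, so

$$
e\big(\omega_i(t_{i,k}-t_{i,0})\big)=1+O\big(\sqrt{H\eta_i}\big).
$$

Also, $\operatorname{Re}e(\omega_i/2)\le0$ and $\sum_k\phi(t_{i,k})\ge H/2$. The real part of the contribution of the $i$-th term is therefore at least $H/2-O(H\sqrt{H\eta_i})$. Over all special clients, it is at least $\Lambda N^2/2-O(\Lambda^{3/2}\sqrt\eta\,N^2)$.

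Comparing with (15) and dividing by $N^2$, we find

$$
\Lambda\lesssim1+\Lambda^{3/2}\sqrt\eta+\Lambda N^{-1/2}.
$$

This is false if $\Lambda$ is chosen large, then $\eta$ small, and then $N$ large. ∎

### Proof of Theorem 1

Take the slot sequence of Lemma 4. We first build a schedule of $T$ rounds for each large $T$.

**Forming rounds.** Discard a uniformly random number in $\{0,\dots,m-1\}$ of initial slots, and group the next $mT$ slots into rounds. For now, allow a client to repeat within a round, and count each repeat as an interval of length zero.

An interval of $Y$ slots becomes an interval of $X\in\{\lfloor Y/m\rfloor,\lceil Y/m\rceil\}$ rounds, with mean $Y/m$. Its variance is $\zeta(Y/m)$, where $\zeta(x)=\{x\}(1-\{x\})$ is $1$-Lipschitz. Hence

$$
\mathbb E(r_iX-1)^2\le(q_iY-1)^2+r_i^2c_i(1-c_i)+m\delta\,|q_iY-1| .
$$

By Lemma 4 and Cauchy–Schwarz, some offset gives

$$
V_T\le V_0+O\big(\delta^{3/2}+m\delta^{7/4}\big)+o(1). \tag{16}
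$$

A repeat requires $q_iY<r_i\le\frac14$. By Lemma 4, there are only $O(\delta^{3/2}mT)$ repeats.

**Removing repeats.** Suppose that client $i$ repeats in round $t$. Call a selection of client $j$ in round $t'$ *eligible* if $j\notin S_t$, $i\notin S_{t'}$, and it is neither the first nor the last selection of $j$. Each of the first two conditions excludes at most $mT/4+O_*(1)$ selections, and the third excludes at most $2n$. So at least $mT/3$ selections are eligible.

Let $x$ and $y$ be the lengths of the two intervals adjacent to such a selection, multiplied by $r_j$. Deleting the selection increases $Q$ in (4) by $2xy\le x^2+y^2$. The sum of $x^2+y^2$ over all selections is at most $2Q$. Hence some eligible selection costs at most $6Q/(mT)$ to delete.

Exchange that selection with one copy of $i$ in round $t$. Deleting the repeated copy leaves $Q$ unchanged, and insertions cannot increase $Q$. The exchange therefore multiplies $Q$ by at most $1+6/(mT)$. It lowers the number of repeats, preserves every client's number of selections, and does not lengthen any first or last interval.

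Removing all repeats multiplies $Q$ by at most $1+O(\delta^{3/2})$. Since $Q\lesssim mT$, identity (4) shows that (16) remains valid with a larger constant.

**Concatenation.** Concatenate these schedules for $T=T_0,T_0+1,\dots$. Each has $r_iT+O_*(1)$ selections of client $i$, and its first and last intervals have length $O_*(1)$. The junctions and the last unfinished piece are thus negligible. The resulting schedule is exact and satisfies the stated bound.

The final assertion follows from $V_0\le m^2\delta^2/4$ and $2m\delta^{7/4}\le\delta^{3/2}+m^2\delta^2$. ∎

### Proof of Theorem 2

Use Lemma 5 with $n=\lceil2/\delta\rceil$, so that all shares are at most $\delta$. List the clients of each round in any order to obtain a sequence of slots. An interval of $X$ rounds becomes one of $Y$ slots with $|Y-mX|\le m$. Hence

$$
(q_iY-1)^2\le2(r_iX-1)^2+2m^2\delta^2 .
$$

It follows that $\liminf V_T\ge c_2\delta^{3/2}-m^2\delta^2$ for an absolute $c_2>0$. This proves the theorem when $m^2\delta^2\le c_2\delta^{3/2}/2$.

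Otherwise $m\ge2$, provided that $\delta_0$ is small. Take $n\in[1/\delta,2/\delta]$ with $n\equiv\lfloor m/2\rfloor\pmod m$, and use equal shares. Then $c_i(1-c_i)\ge2/9$.

Sum (1) over all intervals of all clients. There are $mT+n$ intervals of total length $n(T+1)$, so the linear terms total $O_*(1)$ for every schedule. Therefore

$$
\liminf V_T\ge\tfrac29\,(m/n)^2\gtrsim m^2\delta^2\gtrsim\delta^{3/2}+m^2\delta^2 . \qquad∎
$$

### Proof of Theorem 3

Use the shares (3). By (2) and (4), every schedule satisfies

$$
\frac1T\sum_{t=0}^T\sum_iw_i\Big(A_i(t)+\tfrac12\Big)=\mathrm{LB}(w)\,(1+V_T)+\frac{O_*(1)}{T}.
$$

Thus $\mathrm{OPT}(w)/\mathrm{LB}(w)=1+\inf V$, where the infimum is over all schedules. Theorems 1 and 2 give the result. ∎

### Proof of Theorem 4

Let $q$ be shares bounded by $\delta$, and let $\varepsilon=C'\delta^{3/2}$ for a large absolute constant $C'$. To a finite schedule of length $T$, associate the vector

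$$
x_i=\frac{q_i}{T}\sum_{X\in\mathcal X_i(T)}X^2 .
$$

We claim that, for every positive probability vector $\pi$, there are arbitrarily long schedules with $\langle\pi,x\rangle\le1+\varepsilon$. Put

$$
u_i=\sqrt{\pi_i/q_i},\qquad b=\max_iq_iu_i,\qquad S=\sum_iq_iu_i=1-\tfrac12\sum_iq_i(u_i-1)^2 .
$$

Schedule the clients with the shares $q_iu_i/S$. By (4), $\langle\pi,x\rangle=S^2(1+V_T)+o(1)$. There are two cases.

- If $b\le4\delta$, Lemma 4 gives $S^2(1+V)\le1+O(b^{3/2})=1+O(\delta^{3/2})$.
- If $b>4\delta$, the maximizing index has $u_i>4$, so $(u_i-1)^2/2\ge u_i$ and $S\le1-b$. Lemma 1 gives $S^2(1+V)\le S(S+b)\le1$.

This proves the claim.

Fix $T_0$, and let $\mathcal K$ be the convex hull of the vectors of all schedules of length at least $T_0$. Then $\mathcal K$ contains a point whose coordinates are all below $1+2\varepsilon$. Otherwise, separation would give a probability vector $\pi$ with $\langle\pi,x\rangle\ge1+2\varepsilon$ on $\mathcal K$. Since $x\ge0$, mixing $\pi$ with a small multiple of the uniform vector would contradict the claim.

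This point is a convex combination of the vectors of finitely many schedules. Repeat these schedules periodically, in time proportions arbitrarily close to the coefficients. Between consecutive copies, insert $n$ rounds that select every client once.

In a copy of length $T$, the insertions lengthen the boundary intervals by at most $n$ at each end. This adds at most $4n(\sum X^2)^{1/2}+4n^2$ to a client's $\sum X^2$. By Jensen's inequality, the effect on the time average vanishes as $T_0\to\infty$. By (2), we obtain a periodic schedule in which each client has average age at most $(1+3\varepsilon)/(2q_i)$.

Now take $\delta=1/a$, $C=3C'$ and $q_i=(1+3\varepsilon)/(2\Delta_i)$. The hypothesis implies $3\varepsilon<1$, so $q_i\le\delta$ and $\sum_iq_i\le1$. Add dummy clients with shares at most $\delta$ to make the sum one, and afterwards give their rounds to any real client. This proves the first statement.

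For the second, take the shares of Theorem 2 with $m=1$ and $\delta=1/(2a)$. With $c$ from that theorem, set

$$
\Delta_i=\frac{1+c\delta^{3/2}/2}{2q_i}\ge a .
$$

Then $1-\sum_i1/(2\Delta_i)\gtrsim a^{-3/2}$. By (2) and (4), a schedule meeting these targets would satisfy

$$
1+V\le\sum_i2q_i^2\Delta_i=1+c\delta^{3/2}/2,
$$

which contradicts Theorem 2. ∎
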